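# On the Cost of Making Soft Margins Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A soft margin can be turned into a hard one by enlarging the feature space. Shawe-Taylor and Cristianini did this for the 2-norm of the slack variables by adding a multiple of the identity to the kernel. We ask whether another feature map could do the same for a more robust measure, such as the 1-norm or the number of errors. We show that none can, and determine what the conversion costs. For every distribution of margin values, the best hard margin that any feature map can guarantee is given, essentially within a factor $\sqrt2$, by a 2-norm soft margin for a polynomial kernel. With $k$ errors at margin $\gamma$, the best squared ratio of radius to margin is $\Theta(k+k/(\gamma\log k)^2)$. The number of features behaves similarly. A measurable feature map on $\mathbb R^d$ that separates every sample with $k$ errors needs $(2k+1)d+1$ features, and $(2k+1)(d+1)$ suffice. Even a map designed for a known finite set of inputs can need $\Omega(dk/\log k)$ features, although the VC dimension is only $O(d+k)$. This last bound is obtained by a Ramsey-theoretic method for bounding sign rank from below.

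**Keywords**

Margin, soft margin, slack variables, kernels, feature maps, sign rank, Ramsey theory

## I. Introduction

Large margin classifiers are best understood when the training set is separable, and much of what is known about noisy data has been obtained by reduction to that case. The standard reduction gives each input a coordinate of its own, which the classifier can use to make up its deficit at that point. It goes back to Klasner and Simon [17] and Freund and Schapire [10]. Shawe-Taylor and Cristianini [21] made it independent of the data and used it to bound the generalisation of the soft margin algorithms of Cortes and Vapnik [6].

The two soft margin algorithms are treated differently in [21]. The 2-norm of the slack variables is absorbed by a change of kernel, after which any hard margin theorem or algorithm applies unaltered. The 1-norm requires a separate covering number argument. One would prefer a change of kernel here too, because the 2-norm is expensive. For inputs in the unit ball and a target margin $\gamma$, it can charge about $k/\gamma^2$ for $k$ misclassified points. The 1-norm charges about $1/\gamma^2+k/\gamma$, and the statistical cost is only about $1/\gamma^2+k$ [3].

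This raises the question studied here: *among all feature maps, which one makes a soft margin hard at the least cost, and can the cost of the errors be added to that of the classifier instead of multiplying it?* We measure cost in the two usual ways, by the margin achieved and by the number of features used. In both cases the costs multiply, up to logarithmic factors.

The closest work on the margin is that of Daniely, Linial and Shalev-Shwartz [7]. They show that efficient kernel methods cannot approximate the best margin error within a factor much below $1/\gamma$. We borrow their idea of averaging an arbitrary kernel over the symmetries of the input space. Their bound concerns the test error and is tight up to polylogarithmic factors. Ours concerns a weight vector that may memorise individual training points, and is tight up to a constant. Our upper bound uses the kernel of Shalev-Shwartz, Shamir and Sridharan [20] and polynomial approximation in the manner of Birnbaum and Shalev-Shwartz [5].

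On a finite domain, the least number of features needed to separate a family of labellings is its sign rank. Counting arguments show that it can greatly exceed the VC dimension [2], [4], but few methods give lower bounds for a specific family [9], [16]. A constant labelling with $k$ errors needs only $2k+1$ features, by the moment curve [1]; see [18] for related embeddings. For hyperplanes with errors, Gonen, Sabato and Shalev-Shwartz [13] compress the standard reduction by a random projection, obtaining a dimension that depends on the margin and the slack. We know of no earlier lower bound beyond the $\Omega(d+k)$ given by the VC dimension.

Section II states the results and Section III fixes the definitions. Section IV finds the best kernel for a given margin distribution, and Section V applies this to samples with $k$ errors. The number of features is treated in Section VI for finite input spaces and in Section VII for all of $\mathbb R^d$.

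## II. Summary of Results

All implied constants are absolute, logarithms are to base 2, and $k\ge2$ in asymptotic statements.

Suppose first that the inputs lie in the unit ball of a Hilbert space. If a unit vector has slack vector $\xi$ at margin $\gamma$, the construction of [21] gives a hard margin whose reciprocal, relative to the radius, is at most $(1+\|\xi\|_2)/\gamma$. One can improve on this by passing the output of the classifier through an odd polynomial $p$ before measuring the slack. The cost then becomes

$$\|p\|+\|\text{slack of }p\|_2,$$

where $\|p\|$ is the sum of the absolute values of the coefficients. Up to a factor $\sqrt2$ and an arbitrarily small shift of the margins, no feature map of any kind does better (see Theorem IV.2).

For samples in which all but $k$ points have margin $\gamma$, the best squared cost is (see Theorem V.1)

$$\Theta\left(k+\frac{k}{\gamma^2\log^2k}\right),$$

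and a single kernel attains it for all $k$ and $\gamma$. It follows that a penalty on the slack variables can be absorbed by a kernel only if it grows at least quadratically (see Corollary V.2).

Now consider hyperplanes in $\mathbb R^d$ with no margin assumption. Let $D$ be the least number of features that make every sample with at most $k$ errors separable. If the feature map may be designed for a finite set containing all the inputs, then for the worst such set (see Theorem VI.7 and Proposition VII.1)

$$\frac{dk}{4\log k+12}\le D\le(2k+1)(d+1).$$

The lower bound uses only axis-parallel hyperplanes, for which the exact order is $k+dk/\log k$ (see Proposition VI.8). If one measurable map must serve for all of $\mathbb R^d$, the logarithm disappears (see Theorem VII.2):

$$(2k+1)d+1\le D\le(2k+1)(d+1).$$

## III. Background Results

A *sample* is a finite sequence $S=((x_1,y_1),\dots,(x_m,y_m))$ with labels in $\{-1,1\}$ and distinct inputs. Until the end of Section V, the input space $X$ is the unit ball of an infinite dimensional Hilbert space. A *feature map* is then any map $\Phi$ from $X$ into the unit ball of a Hilbert space. No continuity or measurability is assumed.

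**Definition III.1:** The *cost* of $S$ under $\Phi$ is the reciprocal of its hard margin,

$$\mathrm{cost}_\Phi(S)=\inf\{\|w\|:\ y_i\langle w,\Phi(x_i)\rangle\ge1\text{ for all }i\}.$$

**Definition III.2:** The *slack variables* of a unit vector $u$ at margin $\gamma$ are $\xi_i=\max\{0,\gamma-y_i\langle u,x_i\rangle\}$. A sample *has profile* $\mathbf t=(t_1,\dots,t_m)$ if some unit vector $u$ satisfies $y_i\langle u,x_i\rangle\ge t_i$ for all $i$. We put

$$\mathrm{opt}(\mathbf t)=\inf_\Phi\ \sup\{\mathrm{cost}_\Phi(S):\ S\text{ has profile }\mathbf t\}.$$

Thus the feature map may depend on the margin distribution, but not on the sample.

Let $(\delta_x)_{x\in X}$ be an orthonormal family. The next lemma is the construction of [21], applied to a power series kernel. We read $0/0$ as $0$.

**Lemma III.3:** Let $b,b_0,b_1,\dots$ be non-negative numbers with sum at most 1, and let $\Phi$ be the feature map of the kernel

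$$K(x,x')=\sum_jb_j\langle x,x'\rangle^j+b\langle\delta_x,\delta_{x'}\rangle.$$

Suppose that a unit vector $u$, an odd polynomial $p(t)=\sum_ja_jt^j$ and a vector $\zeta\in\mathbb R^m$ satisfy $p(y_i\langle u,x_i\rangle)+\zeta_i\ge1$ for all $i$. Then

$$\mathrm{cost}_\Phi(S)^2\le\sum_j\frac{a_j^2}{b_j}+\frac{\|\zeta\|_2^2}{b}.$$

*Proof:* Take $\Phi(x)$ to have components $\sqrt{b_j}\,x^{\otimes j}$ and $\sqrt b\,\delta_x$. Let $w$ have components $a_ju^{\otimes j}/\sqrt{b_j}$ and $\sum_iy_i\zeta_i\delta_{x_i}/\sqrt b$. Since $p$ is odd, $y_i\langle w,\Phi(x_i)\rangle=p(y_i\langle u,x_i\rangle)+\zeta_i$. ∎

## IV. Constructing the Best Kernel

We now show that the kernels of Lemma III.3 are the only ones that need be considered.

**Definition IV.1:** For $p(t)=\sum_ja_jt^j$ write $\|p\|=\sum_j|a_j|$. Given $\mathbf t\in[-1,1]^m$, a pair $(p,\zeta)$ is *feasible* if $p$ is an odd polynomial, $\zeta\in\mathbb R^m$, and $p(t)+\zeta_i\ge1$ for all $i$ and all $t\in[t_i,1]$. Let $J(\mathbf t)$ be the infimum of $\|p\|+\|\zeta\|_2$ over feasible pairs.

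The choice $p(t)=t/\gamma$ recovers the quantity $(1+\|\xi\|_2)/\gamma$ of [21]. We write $\mathbf t-\eta$ for the profile with every entry lowered by $\eta$.

**Theorem IV.2:** For every $\mathbf t\in[-1,1]^m$ and every $\eta\in(0,1)$,

$$\mathrm{opt}(\mathbf t)\le J(\mathbf t)\le\sqrt2\ \mathrm{opt}(\mathbf t-\eta).$$

*Proof:* Let $(p,\zeta)$ be feasible, with value $A=\|p\|+\|\zeta\|_2$. Lemma III.3 with $b_j=|a_j|/A$ and $b=\|\zeta\|_2/A$ bounds the cost by $A$. This proves the first inequality.

For the second, fix a feature map $\Phi$ and a number $C$ with $0<C<J(\mathbf t)$. Let $T$ be the compact set of pairs $(i,t)$ with $t_i\le t\le1$. The functions $(i,t)\mapsto p(t)+\zeta_i$ with $p$ odd and $\|p\|+\|\zeta\|_2\le C$ form a convex set. It is disjoint from the open convex set of continuous functions that exceed 1 everywhere on $T$. By the Hahn–Banach theorem there is a probability measure $\mu$ on $T$ under which each function in the first set has integral at most 1. Let $\alpha_i$ be the mass that $\mu$ gives to index $i$. Taking $\zeta=0$, and then $p=0$, we obtain

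$$\left|\int t^j\,d\mu\right|\le\frac1C\quad\text{for all odd }j,\qquad\|\alpha\|_2\le\frac1C.\tag{1}$$

We use $\mu$ to draw a sample from the cube $Q=\{\pm n^{-1/2}\}^n\subset X$. Choose $u$ uniformly from $Q$. Then do the following independently for each $i$.

1. Draw $t$ from the conditional law of $\mu$ given $i$, taking $t=1$ if $\alpha_i=0$, and put $\theta_i=(1-\eta/2)t$.
2. Form $z_i$ from $u$ by negating each coordinate independently with probability $(1-\theta_i)/2$.
3. Choose a uniform sign $y_i$ and put $x_i=y_iz_i$.

The margin $y_i\langle u,x_i\rangle$ is an average of $n$ independent signs with mean $\theta_i\ge t_i-\eta/2$. Also $|\theta_i|\le1-\eta/2$. So with probability tending to 1 as $n\to\infty$, the inputs are distinct and the sample has profile $\mathbf t-\eta$.

Put $v=\sum_i\alpha_iy_i\Phi(x_i)$. Expand the odd part of $\Phi$ on $Q$ in the Walsh basis:

$$\tfrac12\bigl(\Phi(z)-\Phi(-z)\bigr)=\sum_{|I|\text{ odd}}\phi_I\chi_I(z),\qquad\sum_I\|\phi_I\|^2\le1.$$

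Averaging $y_i\Phi(y_iz_i)$ over $y_i$ gives this odd part at $z_i$. Averaging $\chi_I(z_i)$ over the negations gives $\theta_i^{|I|}\chi_I(u)$. Hence

$$\mathbb E[v\mid u]=\sum_{|I|\text{ odd}}\phi_I\chi_I(u)\,(1-\eta/2)^{|I|}\int t^{|I|}\,d\mu.$$

By Parseval's identity and (1), the mean squared norm of this vector is at most $1/C^2$. Given $u$, the terms of $v$ are independent, so the conditional variance of $v$ is at most $\|\alpha\|_2^2\le1/C^2$. Therefore $\mathbb E\|v\|^2\le2/C^2$, and some sample with profile $\mathbf t-\eta$ has $\|v\|^2\le(2+o(1))/C^2$.

Any $w$ admitted in Definition III.1 satisfies $\langle w,v\rangle\ge\sum_i\alpha_i=1$. So this sample has cost at least $C/\sqrt{2+o(1)}$. Let $n\to\infty$ and then $C\to J(\mathbf t)$. ∎

The rate of convergence in $n$ does not depend on $\Phi$. The lower bound therefore persists, up to an arbitrarily small loss, when the feature map is designed for a known finite set of inputs, namely a large enough cube.

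## V. Hard Margins for Samples with Errors

Let $M(\gamma,k)$ be the infimum over $\Phi$ of the supremum of $\mathrm{cost}_\Phi(S)^2$, where $S$ ranges over all samples on which some unit vector has at most $k$ non-zero slack variables at margin $\gamma$. The construction of [21] gives $M(\gamma,k)=O(k/\gamma^2)$. Theorem IV.2 reduces the true order to a question about polynomials in one variable.

**Theorem V.1:** For $0<\gamma\le1$ and $k\ge2$,

$$M(\gamma,k)=\Theta\left(k+\frac{k}{\gamma^2\log^2k}\right).$$

The upper bound is attained for all $\gamma$ and $k$ by the kernel

$$K_*(x,x')=\frac12\left(\frac1{2-\langle x,x'\rangle}+\langle\delta_x,\delta_{x'}\rangle\right).$$

*Proof:* Write $\|p\|_\infty$ for the maximum of $|p|$ on $[-1,1]$.

For the upper bound, let $n$ be odd, let $T_n$ be the Chebyshev polynomial of degree $n$, and put

$$q(t)=\int_0^t\left(\frac{T_n(s)}{ns}\right)^2ds.$$

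This is an odd increasing polynomial of degree $2n-1$. Since $|T_n(s)|=|\sin(n\arcsin s)|$, the integrand is at most $\min\{1,(ns)^{-2}\}$, and it is at least $4/\pi^2$ for $0<s\le1/n$. Thus $q(1)\le2/n$ and $q(\gamma)\ge\frac25\min\{\gamma,1/n\}$. Also $\|T_n\|\le(1+\sqrt2)^n$, which gives $\|q\|\le6^n/n^2$. The polynomial $p=q/q(\gamma)$ is therefore at least 1 on $[\gamma,1]$, and

$$\|p\|\le\frac{3\cdot6^n}{\gamma},\qquad\|p\|_\infty\le5\max\left\{1,\frac1{n\gamma}\right\}.$$

Take $\zeta_i=1+\|p\|_\infty$ at the points with non-zero slack and $\zeta_i=0$ elsewhere. The kernel $K_*$ has $b_j=2^{-j-2}$ and $b=1/2$, so Lemma III.3 bounds the squared cost by

$$O\left(\frac{144^n}{\gamma^2}+k+\frac{k}{n^2\gamma^2}\right).$$

Choose $n$ to be the largest odd integer with $144^{n-1}\le\sqrt k$. Then $n=\Omega(\log k)$ and the upper bound follows.

For the lower bound, consider first the profile with $k$ entries equal to $-1$. A feasible pair has $\zeta_i\ge1+\|p\|_\infty$ for each $i$, so $J\ge\sqrt k$ and $M(\gamma,k)\ge k/2$. This settles the case $\gamma>1/8$.

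For $\gamma\le1/8$, append $\lceil k/\gamma^2\rceil$ entries equal to $2\gamma$ and call the resulting profile $\mathbf t$. Theorem IV.2 with $\eta=\gamma$ gives $M(\gamma,k)\ge J(\mathbf t)^2/2$. Let $(p,\zeta)$ be feasible with value $A$. Then $\|p\|\le A$ and $\|p\|_\infty\le A/\sqrt k$. If $p(2\gamma)<1/2$, every appended entry has $\zeta_i>1/2$, so $A\ge\sqrt k/(2\gamma)$.

Otherwise put $n=\lceil\frac12\log k\rceil$, and let $p_n$ consist of the terms of $p$ of degree at most $n$. On $[-\frac12,\frac12]$ we have

$$|p(t)-p_n(t)|\le A|t|^{n+1}\le A|t|/\sqrt k,$$

and hence $|p_n|\le2A/\sqrt k$. Bernstein's inequality gives, for $|t|\le\frac14$,

$$|p_n'(t)|\le\frac{n}{\sqrt{1/4-t^2}}\cdot\frac{2A}{\sqrt k}\le\frac{5nA}{\sqrt k}.$$

As $p_n(0)=0$, we obtain $\frac12\le p(2\gamma)\le2\gamma(5n+1)A/\sqrt k$. In both cases $A=\Omega(\sqrt k/(\gamma\log k))$. ∎

We can now say which measures of slack a kernel is able to absorb.

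**Corollary V.2:** Let $\varphi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\varphi(0)=0$, and let $C>0$. Suppose that for each $\gamma\in(0,1]$ there is a feature map $\Phi$ with

$$\mathrm{cost}_\Phi(S)^2\le C\left(\frac1{\gamma^2}+\sum_i\varphi(\xi_i/\gamma)\right)$$

for every sample and every unit vector. Then there is $c>0$ such that $\varphi(s)\ge cs^2$ for all $s\ge2$.

*Proof:* No slack variable exceeds 2, so $M(\gamma,k)\le C(\gamma^{-2}+k\varphi(2/\gamma))$. By Theorem V.1 we can fix $k$, depending only on $C$, such that $M(\gamma,k)\ge2C/\gamma^2$ for all $\gamma$. Then $\varphi(2/\gamma)\ge1/(k\gamma^2)$. ∎

In particular, no change of kernel turns the quantity $1/\gamma^2+\|\xi\|_1/\gamma$ in the 1-norm bound of [21] into a squared ratio of radius to margin.

## VI. Finite Dimensional Feature Spaces

We now drop the requirement of a large margin and count features instead. From here on the input space $X$ is a subset of $\mathbb R^d$, and a feature map is any map $\Phi:X\to\mathbb R^D$. We often work with the associated space $V$ of functions $x\mapsto\langle w,\Phi(x)\rangle$.

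### A. Further Background Results

**Definition VI.1:** A feature map *absorbs $k$ errors* for a class $H$ of classifiers if, for every sample on which some $h\in H$ makes at most $k$ errors, there is $f\in V$ with $y_if(x_i)>0$ for all $i$.

We consider two classes. The *hyperplanes* are the signs of affine functions. The *stumps* are the hyperplanes that depend on at most one coordinate.

Write $[N]=\{1,\dots,N\}$. A *subgrid* of $[N]^d$ of side $n$ is a product of $d$ subsets of size $n$, which we identify with $[n]^d$ in the order-preserving way. We call a subgrid *large* if its side is at least some function of $N$ that tends to infinity. This function may depend on fixed numerical parameters, but not on the map or colouring concerned.

We write $x\prec y$ if $x_j<y_j$ for every $j$. An *$\ell$-chain* is a $\prec$-increasing sequence of $\ell$ points, or equivalently the diagonal of a subgrid of side $\ell$. We need three results from Ramsey theory. The first is the product Ramsey theorem.

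**Theorem VI.2:** [14] Fix $d$, $\ell$ and a number of colours. For every colouring of the $\ell$-chains of $[N]^d$ there is a large subgrid whose $\ell$-chains all have the same colour.

**Theorem VI.3:** [8] Fix $d$. For every $g:[N]^d\to\mathbb R$ there are a large subgrid, a coordinate $j$ and a sign $\sigma$ such that, on the subgrid, $x_j<y_j$ implies $\sigma g(x)\le\sigma g(y)$.

Fishburn and Graham prove that an injective function is lexicographically monotone on a large subgrid. The form above follows by breaking ties and keeping only the most significant coordinate.

**Theorem VI.4:** [11], [15] Colour the edges of a complete graph on at least two vertices so that no triangle has three different colours. Then the vertices can be split into two non-empty sets with at most two colours on the edges between them.

### B. Feature maps on large grids

The first lemma puts an arbitrary feature map into a normal form, in which the features grow at widely separated rates. For $d=1$ it is essentially a result of Pór [19].

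**Lemma VI.5:** Fix $d$, $D$ and an integer $\Lambda\ge2$, and let $\Phi:[N]^d\to\mathbb R^D$. On some large subgrid, $V$ is spanned by positive functions $e_1,\dots,e_r$, with $r\le D$, whose ratios $\rho_{st}=e_t/e_s$ satisfy

$$\rho_{st}(y)\ge\Lambda\,\rho_{st}(x)\qquad\text{whenever }s<t\text{ and }x\prec y.\tag{2}$$

*Proof:* By Theorem VI.2 we may assume, for each $\ell\le D+1$, that either all or none of the $\ell$-chains have linearly independent images. Let $r\le D$ be the largest $\ell\ge0$ for which all do. Any point beyond the first $r$ diagonal points then has its image in the span of theirs. After deleting the first $r$ values of each coordinate, we may regard $\Phi$ as a map into $\mathbb R^r$ that takes every $r$-chain to a basis.

If $r=0$ there is nothing to prove. Otherwise, by Theorem VI.2 and a choice of orientation, we may assume that every $r$-chain has positive determinant. This settles $r=1$, so let $r\ge2$. Inside determinants we write $x$ for $\Phi(x)$.

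Fix $s$ with $1\le s<r$. Given an $(r+2)$-chain

$$(a_1,\dots,a_{s-1},\ a,x,y,b,\ b_{s+1},\dots,b_{r-1}),$$

put $[z,z']=\det(a_1,\dots,a_{s-1},z,z',b_{s+1},\dots,b_{r-1})$. Call the chain *$s$-wide* if

$$[a,y]\,[x,b]\ge\Lambda\,[a,x]\,[y,b].$$

We claim that every sufficiently big subgrid contains an $s$-wide chain. Place the $a_i$ at the start of its diagonal and the $b_i$ at the end, and take diagonal points $z_0\prec z_1\prec\dots\prec z_{2\Lambda+2}$ between them. The bracket is a determinant on the plane obtained by factoring out the images of the $a_i$ and $b_i$. Choose coordinates in which it is the usual determinant and $z_0=(0,-1)$. Since $[z_i,z_{i'}]>0$ for $i<i'$, we have $z_i=\lambda_i(1,\tau_i)$ for $i\ge1$, with $\lambda_i>0$ and $\tau_i$ strictly increasing. Four of these points give a wide chain exactly when

$$\frac{\tau_y-\tau_a}{\tau_x-\tau_a}\cdot\frac{\tau_b-\tau_x}{\tau_b-\tau_y}\ge\Lambda.$$

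Both factors always exceed 1. Let $\tau_{i+1}-\tau_i$ be the smallest gap. If $i\le\Lambda+1$, the indices $(i,i+1,i+\Lambda,i+\Lambda+1)$ make the first factor at least $\Lambda$. Otherwise the indices $(i-\Lambda,i-\Lambda+1,i,i+1)$ make the second factor at least $\Lambda$. This proves the claim.

By Theorem VI.2 we may therefore assume that all $(r+2)$-chains are $s$-wide for every $s$. Now let $a_1,\dots,a_{r-1}$ be the first diagonal points and $b_1,\dots,b_{r-1}$ the last, and define

$$e_s(x)=\det(a_1,\dots,a_{s-1},x,b_s,\dots,b_{r-1}),\qquad1\le s\le r.$$

These functions belong to $V$ and are positive on the subgrid strictly between $a_{r-1}$ and $b_1$. They are linearly independent, because $e_s$ vanishes at $a_1,\dots,a_{s-1}$ and, for $s<r$, not at $a_s$. Hence they span $V$.

With $a=a_s$ and $b=b_s$ we have $e_s(x)=[x,b]$ and $e_{s+1}(x)=[a,x]$. So $s$-wideness is exactly (2) for $t=s+1$. The general case follows by multiplication. ∎

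The second lemma shows that each ratio is governed by a single coordinate.

**Lemma VI.6:** In Lemma VI.5 we may also arrange that each pair $s<t$ has a *colour* $c(s,t)\in[d]$ such that

$$x_{c(s,t)}<y_{c(s,t)}\quad\text{implies}\quad\rho_{st}(x)<\rho_{st}(y).\tag{3}$$

In this colouring no triangle has three different colours.

*Proof:* Apply Theorem VI.3 to each ratio in turn. By (2) the sign is always positive, so (3) holds with a weak inequality. Now keep only every third value of each coordinate. If $j=c(s,t)$ and $x_j<y_j$, the previous grid contains points $z\prec z'$ with $x_j<z_j<z'_j<y_j$. Then $\rho_{st}(x)\le\rho_{st}(z)<\rho_{st}(z')\le\rho_{st}(y)$, which proves (3).

Let $s<t<u$, and suppose that $c(s,u)$ differs from both $c(s,t)$ and $c(t,u)$. Move from one grid point to another by decreasing coordinate $c(s,u)$ and increasing all the others. By (3), $\rho_{st}$ and $\rho_{tu}$ both increase while their product $\rho_{su}$ decreases, which is impossible. ∎

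### C. Bounds for finite input spaces

Representing a stump in coordinate $j$ requires a pair of colour $j$. We show that errors on both sides of the threshold require many disjoint pairs of that colour, and then count the pairs. The count resembles the one used for two-query locally decodable codes [12].

**Theorem VI.7:** For all $d,k\ge1$ there is $N$ such that every feature map $\Phi:[N]^d\to\mathbb R^D$ that absorbs $k$ errors for stumps has

$$D\ge\frac{dk}{4\log k+12}.$$

*Proof:* Since $V$ shatters two points, $D\ge2$. We may also assume $D\le dk$, so that only finitely many values of $D$ occur. Put

$$\kappa=\lfloor k/2\rfloor+1,\qquad\ell=2D^2+1,\qquad n=\kappa\ell.$$

For $N$ large enough, Lemmas VI.5 and VI.6 with $\Lambda=D^2$ hold on a subgrid, which we identify with $[2n]^d$.

Fix a coordinate $j$. We first find $\kappa$ disjoint pairs of colour $j$. For $i\in[n]$, let $P_i=(i,\dots,i)$, and let $Q_i$ be $P_i$ with its $j$th coordinate increased by $n$. The $P_i$ form a chain, and so do the $Q_i$. A stump labels every $P_i$ negative and every $Q_i$ positive.

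Reverse the labels of both $P_i$ and $Q_i$ for $i=\ell,2\ell,\dots,(\kappa-1)\ell$. This introduces at most $k$ errors, and leaves $\kappa$ *runs* of at least $2D^2$ consecutive unaltered indices. Let $f=\sum_s\beta_se_s$ separate the resulting sample.

Say that $s$ *leads* at a sample point $x$ if $\beta_s\ne0$ and $|\beta_s|e_s(x)\ge D|\beta_t|e_t(x)$ for all $t\ne s$. In that case $f(x)$ has the sign of $\beta_s$. If no index leads at $x$, the two largest terms have a ratio in $(1/D,D)$. By (2), a given pair of terms can have such a ratio at no more than one point of a chain. So fewer than $D^2$ values of $i$ lack a leader at $P_i$ or at $Q_i$.

Each run thus contains more than $D^2$ values of $i$ with both leaders defined. By the pigeonhole principle it contains $i<i'$ such that one index $s$ leads at both $P_i$ and $P_{i'}$, and one index $t$ leads at both $Q_i$ and $Q_{i'}$. Then $\beta_s<0<\beta_t$, and $e_t/e_s$ is larger at each of $Q_i,Q_{i'}$ than at each of $P_i,P_{i'}$. Since $P_i\prec Q_{i'}$, (2) forces $s<t$. Since $P_{i'}$ exceeds $Q_i$ in every coordinate other than $j$, (3) forces $c(s,t)=j$.

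The pairs obtained from different runs are disjoint. Indeed, all ratios are monotone along a chain, so an index that leads at two of its points leads at every point between them. Between two runs lies a point with a reversed label, so different runs have different $s$ and different $t$. No index serves as both an $s$ and a $t$, because of the signs of the coefficients.

Doing this for every $j$ marks $d\kappa$ edges of the complete graph on $[r]$, and the marked edges of each colour form a matching of size $\kappa$. Split the vertex set by Theorem VI.4, and keep splitting the parts until only single vertices remain. Each marked edge is cut by exactly one split. If the smaller side of a split has $m$ vertices, the split cuts at most $2\min\{\kappa,m\}$ marked edges. Charge $2\min\{1,\kappa/m\}$ to each vertex on that side.

The successive smaller sides containing a given vertex at least halve in size. Read in reverse order, their sizes are therefore at least $1,2,4,\dots$, and the total charge on the vertex is at most

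$$2\sum_{i\ge0}\min\{1,\kappa2^{-i}\}\le2\log\kappa+6.$$

Hence $d\kappa\le D(2\log\kappa+6)$. The theorem follows from $k/2\le\kappa\le k$. ∎

For stumps the logarithm is necessary. The construction below uses a familiar device for sign rank, in which an exponentially growing factor switches between two functions at a threshold.

**Proposition VI.8:** Let $k\ge1$ and $g=\lceil\log k\rceil+1$. Every finite $X\subset\mathbb R^d$ has a feature map of dimension at most $12k\lceil d/g\rceil$ that absorbs $k$ errors for stumps.

*Proof:* For each $j$, let $r_j:X\to[|X|]$ be a bijection that ranks the points by their $j$th coordinate. Let $U$ be a space of functions on $X$, and choose one function for each of the finitely many labellings that $U$ separates. If $B$ is large enough, then for any chosen $f_0,f_1$ and any integer $a$, the function

$$f_0+B^{\,r_j-a-1/2}f_1$$

has the sign of $f_0$ where $r_j\le a$ and the sign of $f_1$ elsewhere. It lies in $U+B^{r_j}U$, which has dimension at most $2\dim U$.

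Let $U_0$ be the space of polynomials of degree at most 2 in $r_1$. It absorbs one error for constant labellings. Obtain $U_j$ from $U_{j-1}$ by the step above, using coordinate $j$. We claim that $U_j$ absorbs $2^j$ errors for constant labellings, and $2^{j-1}$ errors for stumps in the first $j$ coordinates.

The claim follows by induction. For a constant labelling, or a stump in an earlier coordinate, choose $a$ to divide the errors as evenly as possible. For a stump in coordinate $j$, choose $a$ at its threshold, so that each side carries a constant labelling with at most $2^{j-1}$ errors.

Thus any $g$ coordinates can be handled in dimension $3\cdot2^g\le12k$. Divide the coordinates into $\lceil d/g\rceil$ groups, repeating coordinates if necessary to fill the last, and add the corresponding spaces. ∎

A map that absorbs $k$ errors shatters any $k$ points. So the dimension needed for stumps on the worst finite input space is $\Theta(k+dk/\log k)$.

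In the language of matrices, Theorem VI.7 gives an explicit sign matrix of sign rank at most $d+1$ whose sign rank becomes $\Omega(dk/\log k)$ when at most $k$ entries in each row are changed. Its columns are the grid points, and it has one row for each stump and each set of errors.

Neither the VC dimension nor Forster's method detects this increase. The VC dimension is $O(d+k)$, by Sauer's lemma. Forster's method [9], in the general form given in [16], yields the reciprocal of the best average margin under a product distribution. Placing planar representations of the $d$ families of thresholds side by side and appending $\delta_x$ gives an average margin of $\Omega(1/\sqrt{d+k})$, so that method yields only $O(\sqrt{d+k})$.

## VII. Feature Maps Fixed in Advance

The map in Proposition VI.8 depends on the set of inputs. The pac analysis of [21] needs a map chosen before any input is seen, so we finally take $X=\mathbb R^d$. The upper bound is the standard product of the classifier with an error-locating polynomial, as in [1] and [22].

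**Proposition VII.1:** There is a Borel feature map on $\mathbb R^d$ of dimension $(2k+1)(d+1)$ that absorbs $k$ errors for hyperplanes.

*Proof:* Let $\tau:\mathbb R^d\to\mathbb R$ be a Borel injection, and put

$$\Phi(x)=(1,x_1,\dots,x_d)\otimes(1,\tau(x),\dots,\tau(x)^{2k}).$$

Suppose that the sign of an affine function $g$ errs on a set $Y$ of at most $k$ sample points. After a small shift, $g$ is non-zero on the sample. For small $\epsilon>0$, the function $g(x)\prod_{z\in Y}\bigl((\tau(x)-\tau(z))^2-\epsilon\bigr)$ separates the sample. ∎

This is within $2k$ features of the optimum, even for stumps.

**Theorem VII.2:** A Borel feature map on $\mathbb R^d$ that absorbs $k$ errors for stumps has dimension at least $(2k+1)d+1$.

*Proof:* We prove by induction on $d$ that $\dim V\ge(2k+1)d+1$ whenever the input space $X\subseteq\mathbb R^d$ is a Borel set of positive measure. For $d=0$ the input space is a point and the claim is immediate.

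Let $d\ge1$. Replace $X$ by a Borel subset of positive measure on which the restriction of $V$ has the least possible dimension. Then every non-zero $f\in V$ vanishes only on a null set.

For $c\in\mathbb R$, let $X^-$, $X^0$ and $X^+$ be the parts of $X$ where $x_d<c$, $x_d=c$ and $x_d>c$. Call $c$ *exceptional* if it is the infimum or the supremum of $\{x_d:x\in X,\ \Phi(x)\in B\}$ for some open ball $B$ with rational centre and radius. There are only countably many exceptional values. By Fubini's theorem we can fix a non-exceptional $c$ for which $X^+$ has positive measure and $X^0$ has positive $(d-1)$-dimensional measure.

If $x\in X^0$, every rational ball containing $\Phi(x)$ meets both $\Phi(X^-)$ and $\Phi(X^+)$. So any $f\in V$ with $f\le0$ on $X^-$ and $f\ge0$ on $X^+$ belongs to

$$W=\{f\in V:\ f=0\text{ on }X^0\}.$$

The restriction of $V$ to $X^0$ has dimension at least $(2k+1)(d-1)+1$ by induction. It therefore suffices to show that $\dim W\ge2k+1$.

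Let $Y\subset X^+$ have at most $k$ points, and let $F$ be a non-empty finite subset of $(X^-\cup X^+)\setminus Y$. The space $V$ contains functions that have the sign of $x_d-c$ on $F$ and any prescribed signs on $Y$. A set of vectors that meets every open orthant has the origin in its convex hull. So some convex combination of these functions vanishes on $Y$ and keeps its strict signs on $F$. By compactness of the unit sphere of $V$, there is a non-zero $f_Y\in V$ that vanishes on $Y$, is non-positive on all of $X^-$, and is non-negative on all of $X^+$. In particular $f_Y\in W$, so $n=\dim W\ge1$.

Choose $n+1$ points $z_i\in X^+$ such that any $n$ of the evaluations $f\mapsto f(z_i)$ are linearly independent on $W$. They can be chosen one at a time, since each need only avoid the zero sets of finitely many non-zero functions. There is then a relation

$$\sum_i\lambda_if(z_i)=0\qquad(f\in W)$$

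in which every $\lambda_i$ is non-zero.

Suppose that $n\le2k$. After negating the relation if necessary, the set $Y=\{z_i:\lambda_i<0\}$ has at most $k$ points. The function $f_Y$ vanishes on $Y$ and is non-negative at the other $z_i$, so the relation forces it to vanish at all of them. Then $f_Y=0$, a contradiction. ∎

## VIII. Conclusions

Trading slack for complexity has a different price according to how complexity is measured. In VC dimension, $k$ errors add $O(k)$. If the enlarged class must again be linear, they multiply the squared ratio of radius to margin, and the dimension, by nearly $k$. This explains why the two norms need different treatments in [21]: a kernel can absorb only those penalties that grow at least quadratically. For the margin, the auxiliary space of [21] combined with a polynomial kernel is essentially optimal for every margin distribution.

Two gaps remain. For general hyperplanes on a finite input space, our bounds on the dimension differ by a factor of order $\log k$, and Proposition VI.8 shows that stumps alone cannot close this gap. Also, the grid in Theorem VI.7 is extremely large, because the proof applies Ramsey's theorem repeatedly. We do not know whether the same bound holds for a grid of moderate side, or for the Boolean cube.
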